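\documentclass[manuscript,screen,acmsmall,nonacm]{acmart}
\usepackage{mathtools}
\usepackage{booktabs}
\setcopyright{none}

\newcommand{\Frag}{\mathcal{F}}
\newcommand{\Full}{\mathcal{U}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\asof}{\mathsf{asof}}
\newcommand{\stampf}{\mathsf{stamp}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\resample}{\mathsf{resample}}
\newcommand{\window}{\mathsf{window}}
\newcommand{\tup}{\mathsf{tup}}
\newcommand{\peak}{\mathsf{peak}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\ite}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}
\newcommand{\letin}[3]{\mathsf{let}\ #1=#2\ \mathsf{in}\ #3}
\newcommand{\eps}{\varepsilon}

\theoremstyle{acmplain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{acmdefinition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Look-Ahead-Freedom with Conditional Availability]{Look-Ahead-Freedom with Conditional Availability: Exact Checks and a Decidability Boundary for Opaque Periodic Pipelines}
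\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pipeline is look-ahead-free if its decision at each epoch is independent of data that arrive later. Fonseca proposed a conservative check for pipelines in which availability does not depend on data values, running in linear time when availability terms have bounded complexity, and identified value dependence as the source of undecidability. We show that the property can be decided exactly well beyond that fragment. We work with integer time, periodic resampling, and availability computed by conditionals on data. Operations and tests are opaque, so freedom is required under every interpretation. First, we give a linear-time check that is sound on this whole language and complete on the value-independent fragment, with no bound on availability terms. Second, freedom is decidable whenever no function symbol is folded at two different periods: it is EXPSPACE-complete with unary numerals and 2EXPSPACE-complete with binary numerals. Third, for pipelines that mention no absolute date it is coNP-complete with unary numerals, whatever the periods. Finally, with conditionals and dates, folding one symbol at any two distinct periods makes it $\Pi^0_1$-complete.
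\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A historical simulation has the whole data set at hand, while the system it imitates had only the past. If the simulated decision for Monday consults a figure published on Tuesday, the reported performance could not have been achieved. Fonseca~\cite{fonseca} formalised the absence of this error as a two-run property, \emph{look-ahead-freedom}: inputs that agree up to an epoch must produce the same decision at that epoch.

The main result of that paper has two halves. On a fragment $\Frag$, where the time at which a datum is read cannot depend on data values, an effect system gives a sufficient condition for freedom. It runs in linear time if availability terms have bounded complexity. On the full language, where such dependence is allowed, freedom is undecidable. The paper concludes that $\Frag$ marks the frontier of decidability.

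This leaves natural pipelines without a certificate. A strategy may fall back to an older vintage when the newest fails a quality test. It may compare today's price with the price on the last day a signal fired. An agent may choose the cut-off of one retrieval after seeing the result of another. Each computes a time from a value.

Our starting point is that the two halves concern different questions. The effect system treats operations as \emph{opaque}, so it aims at freedom under every interpretation. The undecidability proof uses one interpretation, in which an operation executes a step of a Turing machine. With such operations freedom is already undecidable inside $\Frag$ (Proposition~\ref{prop:concrete}). With opaque operations, the status of value-dependent availability was not determined. We determine it for the conditional form of dependence used in~\cite{fonseca}.

\paragraph{Contributions.}
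Our language $\Full$ has integer time, periodic resampling, and conditionals whose guards test data or compare times (Section~\ref{sec:calculus}). Operations and data tests are opaque in all of the following results, which Table~\ref{tab:results} summarises.

\begin{itemize}
\item We give a check that is sound on all of $\Full$ and takes a linear number of arithmetic steps, however complex the availability terms (Theorem~\ref{thm:sound}). It is complete on $\Frag$, and on a larger class that includes simple value-dependent reads (Theorem~\ref{thm:complete}).

\item We decide freedom exactly, and find its complexity, for every \emph{rate-consistent} pipeline: one in which no function symbol is folded at two different periods (Theorem~\ref{thm:rate}). This is our main result. Conditionals may be nested and correlated, may inspect the future, and may steer reads arbitrarily far into the past.

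\item For \emph{date-free} pipelines, which express every time relative to the current epoch, we show that freedom is coNP-complete with unary numerals. No condition on periods is needed (Theorem~\ref{thm:datefree}).

\item We show that rate-consistency cannot be relaxed in the presence of conditionals and dates. One symbol folded at any two distinct periods gives undecidability (Theorem~\ref{thm:undec}).
\end{itemize}

\begin{table}[t]
\caption{The complexity of exact look-ahead-freedom in $\Full$ with opaque operations. Numerals are unary in the second and third rows.}
\label{tab:results}
\centering\small
\begin{tabular}{cccl}
\toprule
Conditionals & Absolute dates & A symbol folded at two periods & Complexity\\
\midrule
no & allowed & allowed & linear time\\
allowed & no & allowed & coNP-complete\\
allowed & allowed & no & EXPSPACE-complete\\
allowed & allowed & allowed & $\Pi^0_1$-complete\\
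\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Work}
\label{sec:background}

\subsection{Leakage and Information Flow}

The closest work is~\cite{fonseca}, from which we take the property and the pipeline constructs. Recent audits document temporal leaks in electricity data and graph benchmarks~\cite{alfalah,wang}, and Yang et al.~\cite{yang} detect train--test leakage in notebooks statically.

Look-ahead-freedom is a form of non-interference~\cite{goguen}. Our linear-time check handles conditionals by the classical rule for implicit flows~\cite{denning,volpano}. Its numerical bounds resemble the look-ahead distances computed for Lola stream specifications~\cite{lola}. Our exact procedures use self-composition~\cite{barthe}. For loop-free Boolean programs non-interference is known to be coNP-complete~\cite{yasuoka}. The new part of Theorem~\ref{thm:datefree} is the upper bound, which covers folds over unboundedly many epochs.

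\subsection{Programs with Uninterpreted Operations}

Quantification over all interpretations is the subject of program schematology. Luckham, Park and Paterson~\cite{lpp} proved equivalence of schemas undecidable. We borrow two ideas from that theory: term interpretations suffice, and two variables climbing one tower of terms behave like two heads on a tape. Syntactic dependence is known to be exact for certain schemas without repeated predicate symbols~\cite{danicic}, and Theorem~\ref{thm:complete} is in that spirit. Temporal Stream Logic also reasons about consistent truth assignments to uninterpreted terms, and its satisfiability problem is undecidable~\cite{tsl}.

Mathur, Madhusudan and Viswanathan~\cite{mathur} decide verification for \emph{coherent} uninterpreted programs, using an automaton that tracks term equalities in a moving window. A coherent execution may recompute a term only if a variable still holds it. We also use a moving window, but our pipelines index their sources by computed integers and may re-test exponentially many terms long after dropping them. Coherent programs, on the other hand, have general loops and equality tests, which our pipelines lack.

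Two further devices are standard. Truncating differences of times comes from timed automata~\cite{alur}. Guessing a single violation and then complementing is familiar from~\cite{meyer}.

\subsection{What Remained Open}

We know of no earlier exact procedure for look-ahead-freedom with folds and value-dependent availability. The main new ingredient is Lemma~\ref{lem:drift}. If each fold symbol has one period, a term that contains a long fold reveals approximately when it was computed. Equalities between distant epochs can therefore involve only terms with small descriptions.

\section{A Pipeline Calculus with Conditional Availability}
\label{sec:calculus}

An exact algorithm needs finite syntax for things that~\cite{fonseca} leaves general. We take times to be integers and epochs, also called \emph{positions}, to be natural numbers. Stamps of base data are given by availability terms, and resampling rules are periodic. For value-dependent times we take conditionals, the form used in both the definition of the full language and the undecidability proof of~\cite{fonseca}. Proposition~\ref{prop:timeops} treats a more liberal choice.

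\subsection{Terms}

A \emph{clock} $\kappa=(m,r)$ has a \emph{period} $m\ge1$ and a phase $0\le r<m$. Its \emph{ticks} are $0$ and the positive integers congruent to $r$ modulo $m$. We write $\lfloor p\rfloor_\kappa$ for the last tick at or before $p$, so $p-\lfloor p\rfloor_\kappa<m$. A \emph{rule} $\rho=(\kappa,J)$ adds a nonempty finite arithmetic progression $J\subseteq\mathbb N$, written by its endpoints and step. It selects the positions
\[
\rho(p)=\{\max(0,\lfloor p\rfloor_\kappa-j): j\in J\}.
\]
Availability terms $A$, guards $G$ and value terms $e$ are
\[
\begin{array}{rcl}
A&::=& t\mid c\mid \av(e)\mid A+\delta\mid\max(A,A)\mid\min(A,A)\mid\ite{G}{A}{A}\\[2pt]
G&::=& P(e_1,\dots,e_k)\mid A\le A\mid\neg G\mid G\wedge G\\[2pt]
e&::=& \asof(S,A)\mid f(e_1,\dots,e_k)\mid\stampf(e,A)\mid\resample_\rho(e)\\
 &\mid& \scan_\kappa(f,e_0,e_1)\mid x\mid\letin{x}{e}{e}.
\end{array}
\]
Here $c,\delta\in\mathbb Z$, $k\ge1$, and $S$ names a data source. We call $c$ a \emph{date}, $P(e_1,\dots,e_k)$ a \emph{test}, $\asof(S,A)$ a \emph{read}, and the binary symbol $f$ in a scan its \emph{fold symbol}. A \emph{pipeline} is a closed value term, and its value at an epoch is the decision emitted there. The set of pipelines is $\Full$.

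The other constructs of~\cite{fonseca} are abbreviations. A base datum or a retrieval is a read of its own source. A join applies a tupling symbol $\tup_k$. The operator $\window_k$ is resampling with clock $(1,0)$ and $J=\{0,\dots,k-1\}$. Projection to the value is implicit.

We replace each variable by a link to its definition, so that a pipeline is an acyclic graph. Its nodes are numbered $1,\dots,n$, with arguments before the nodes that use them. The size $|e|$ counts each numeral as one symbol. We put
\[
N=|e|+\text{the sum of the absolute values of all numerals in }e,\qquad D=2N^2 .
\]

\subsection{Evaluation}

An \emph{interpretation} consists of a nonempty set $V$, a total function on $V$ for each operation symbol, and a relation on $V$ for each predicate symbol. An \emph{input} $I$ gives a value $I(S,\tau)\in V$ for every source $S$ and time $\tau\in\mathbb Z$. This is the answer of $S$ as of $\tau$.

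At position $p$, the term $t$ denotes $p$ and $\av(e)$ denotes the stamp of $e$. The remaining availability terms and the guards have their usual meaning, written $A(p)$ and $G(p)$. A value term $e$ has a value $v_e(p)$ and a stamp $\alpha_e(p)$:
\[
\begin{array}{lll}
e & v_e(p) & \alpha_e(p)\\ \hline
\asof(S,A) & I(S,A(p)) & A(p)\\
f(e_1,\dots,e_k) & f(v_{e_1}(p),\dots,v_{e_k}(p)) & \max_i\alpha_{e_i}(p)\\
\stampf(e_1,A) & v_{e_1}(p) & A(p)\\
\resample_\rho(e_1) & \tup_{|\rho(p)|}\big((v_{e_1}(q))_{q\in\rho(p)}\big) & \max_{q\in\rho(p)}\alpha_{e_1}(q)\\
\scan_\kappa(f,e_0,e_1),\ \lfloor p\rfloor_\kappa=0 & f(v_{e_0}(0),v_{e_1}(0)) & \max(\alpha_{e_0}(0),\alpha_{e_1}(0))\\
\scan_\kappa(f,e_0,e_1),\ \lfloor p\rfloor_\kappa=q>0 & f(v_e(q-1),v_{e_1}(q)) & \max(\alpha_e(q-1),\alpha_{e_1}(q)).
\end{array}
\]
Tuples list positions in increasing order. The definition is by induction on the position and then on the node number. We call this \emph{induction on evaluation}.

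\subsection{The Property}

Write $I\approx_T I'$ if $I(S,\tau)=I'(S,\tau)$ for all $S$ and all $\tau\le T$. Stores that agree on their entries available by $T$ give inputs related in this way. Conversely, every related pair arises from stores with one entry per time.

\begin{definition}[Look-ahead-freedom]
\label{def:laf}
A pipeline $e$ \emph{leaks at epoch $T$} under an interpretation if some inputs $I\approx_T I'$ give different values $v_e(T)$. It is \emph{look-ahead-free}, or simply \emph{free}, if it leaks at no epoch under any interpretation.
\end{definition}

This is the notion against which~\cite[Proposition~2]{fonseca} measures completeness. Requiring $\tup_k$ to be genuine tupling would not change it, since Lemma~\ref{lem:script} realises every leak over ground terms. The following routine observation explains why we quantify over interpretations.

\begin{proposition}
\label{prop:concrete}
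If operations are given as programs for total functions, absence of leaks under that one interpretation is undecidable, even without conditionals.
\end{proposition}
\begin{proof}
Given a Turing machine, let $\mathit{init}$ always return its initial configuration, and let $\mathit{step}$ advance its first argument by one step. Let $g(z,v)$ be $v$ if $z$ is a halting configuration, and a constant otherwise. With $s=\asof(S,t)$, the pipeline $g(\scan_{(1,0)}(\mathit{step},\mathit{init}(s),s),\asof(S,t+1))$ leaks exactly when the machine halts.
\end{proof}

\subsection{Three Restrictions}

\begin{definition}
A pipeline is in the \emph{value-independent fragment} $\Frag$ if it contains no conditional. It is \emph{date-free} if it contains no date $c$; offsets $\delta$ are allowed. It is \emph{rate-consistent} if any two of its scans with the same fold symbol have the same period.
\end{definition}

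All three conditions are syntactic. A rate-consistent pipeline may use many periods, and may use a fold symbol freely as an ordinary operation.

\section{A Sound Linear-Time Discipline for the Whole Language}
\label{sec:linear}

We define an acceptance judgement $\vdash e$ and a class of \emph{plain} pipelines containing $\Frag$, and prove the following.

\begin{theorem}[Soundness in linear time]
\label{thm:sound}
For every $e\in\Full$, if $\vdash e$ then $e$ is look-ahead-free. Acceptance is decided with $O(|e|)$ additions and comparisons of integers of absolute value at most $N$.
\end{theorem}

\begin{theorem}[Completeness]
\label{thm:complete}
A plain pipeline $e$, and in particular any $e\in\Frag$, is look-ahead-free if and only if $\vdash e$.
\end{theorem}

\subsection{Leads and Effects}

We attach up to three elements of $\mathbb Z\cup\{-\infty\}$ to each node, all measured from the current position. The \emph{lead} $\lambda$ bounds a time or stamp. The \emph{control effect} $\eps$ bounds the data needed to compute a time, stamp or guard. The \emph{value effect} $\varphi$ bounds the data needed to compute a value.
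\[
\begin{array}{llll}
\text{node} & \lambda & \eps & \varphi\\ \hline
t & 0 & -\infty\\
c & c & -\infty\\
\av(e) & \lambda_e & \eps_e\\
A+\delta & \lambda_A+\delta & \eps_A\\
\max(A,B) & \max(\lambda_A,\lambda_B) & \max(\eps_A,\eps_B)\\
\min(A,B) & \min(\lambda_A,\lambda_B) & \max(\eps_A,\eps_B)\\
\ite{G}{A}{B} & \max(\lambda_A,\lambda_B) & \max(\eps_G,\eps_A,\eps_B)\\
P(e_1,\dots,e_k) & & \max_i\varphi_{e_i}\\
\asof(S,A) & \lambda_A & \eps_A & \max(\lambda_A,\eps_A)\\
\stampf(e,A) & \lambda_A & \eps_A & \varphi_e
\end{array}
\]
Every other guard takes the largest $\eps$ of its arguments. Operations, resamplings and scans take the componentwise maximum over their arguments. We write $\vdash e$ when $\varphi_e\le0$.

\begin{definition}
A pipeline is \emph{plain} if the guard of each conditional is a single test that has $\eps\le0$ and whose predicate symbol occurs nowhere else.
\end{definition}

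For example, $\asof(S,\ite{P(\asof(S,t))}{t-2}{t})$ is plain and accepted, and lies outside $\Frag$.

It is necessary to keep $\lambda$ apart from $\varphi$. Rule \textsc{T-Let} of~\cite{fonseca}, as printed, substitutes the effect of a binding for its stamp. It therefore gives effect $t$ to
\[
\letin{x}{\stampf(\asof(S,t),\,t+1)}{\asof(S,\av(x))},
\]
which reads the future. Exchanging $t$ and $t+1$ gives a free pipeline that the same rule rejects. Our rules classify both correctly.

\subsection{Soundness}

\begin{lemma}
\label{lem:fundamental}
Fix an interpretation, a node and a position $p$. Let $\approx_{-\infty}$ relate all inputs.
\begin{enumerate}
\item The node's time or stamp at $p$ is at most $p+\lambda$.
\item Inputs related by $\approx_{p+\eps}$ give it the same time, stamp or truth value at $p$.
\item Inputs related by $\approx_{p+\varphi}$ give it the same value at $p$.
\end{enumerate}
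\end{lemma}
\begin{proof}
We use induction on evaluation. Every clause of the semantics consults arguments at positions $q\le p$, and a scan also consults itself at a position $q<p$. Replacing $q$ by $p$ weakens the bound in (1) and strengthens the hypotheses in (2) and (3).

For (1), a date satisfies $c\le p+c$ because $p\ge0$. A conditional returns one of its branches. The other cases follow from monotonicity of $+\delta$, $\max$ and $\min$.

For (2), a test is a function of the values of its arguments, which agree by (3). Every other time, stamp or guard is a function of $p$ and of times, stamps and guards whose control effects are at most its own.

For (3), consider $\asof(S,A)$. Since $\varphi\ge\eps_A$, both runs read at the same time $\tau$. By (1), $\tau\le p+\lambda_A\le p+\varphi$, so the inputs agree at $\tau$. Every other value is a function of values whose value effects are at most its own.
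\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
If $\varphi_e\le0$, then $I\approx_T I'$ implies $I\approx_{T+\varphi_e}I'$, and Lemma~\ref{lem:fundamental}(3) applies. One pass over the graph computes all annotations, with constant work per edge. Each finite annotation is a sum of numerals along a path, so its absolute value is at most $N$.
\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $e$ be plain with $\varphi_e>0$. Every control effect is $-\infty$ or that of a test, so it is at most $0$. The number $\varphi_e$ is the maximum of $\max(\lambda_A,\eps_A)$ over the reads $\asof(S,A)$ reachable from the root through value arguments. Hence one such read has $\lambda_A>0$.

Let $V$ be the set of ground terms over constants $S[\tau]$, with operations acting as constructors, and put $I(S,\tau)=S[\tau]$. Make each predicate constantly true or constantly false, so that its conditional selects a branch of largest lead. These choices are independent because no predicate symbol is repeated.

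At position $0$, every resampling and scan consults all its arguments, and only at position $0$. By induction on nodes, every time and stamp at position $0$ therefore equals its lead. So the term $v_e(0)$ contains the constant $S[\lambda_A]$. Changing the input at this one entry changes $v_e(0)$, which is a leak at epoch $0$. The converse is Theorem~\ref{thm:sound}.
\end{proof}

This section has not used periodicity. Both theorems hold for any clocks that tick at $0$ and any rules with $\varnothing\ne\rho(p)\subseteq[0,p]$.

\section{Exact Decision Procedures}
\label{sec:exact}

Correlated tests defeat the linear-time check. With $s=\asof(S,t)$, the pipeline
\[
\begin{array}{l}
\mathsf{let}\ x=\stampf(s,\ \ite{P(s)}{t+1}{t})\\
\mathsf{in}\ \asof(S,\ \ite{P(s)}{\av(x)-1}{\av(x)})
\end{array}
\]
always reads at $t$, yet it has $\varphi=1$. In general the correlated tests may be evaluated at distant epochs, on the results of different folds. The next two theorems account for all such correlations.

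\begin{theorem}[Rate-consistent pipelines]
\label{thm:rate}
Look-ahead-freedom of rate-consistent pipelines in $\Full$ is EXPSPACE-complete with unary numerals and 2EXPSPACE-complete with binary numerals. The set of epochs at which such a pipeline leaks under some interpretation is ultimately periodic, and can be computed.
\end{theorem}

\begin{theorem}[Date-free pipelines]
\label{thm:datefree}
Look-ahead-freedom of date-free pipelines in $\Full$ is coNP-complete with unary numerals.
\end{theorem}

We prove both here, except for the lower bounds of Theorem~\ref{thm:rate}, which are in Section~\ref{sec:tiling}.

\subsection{Scripts and Cells}

Fix an epoch $T$ and take two copies of the pipeline, one for each run. A \emph{script} assigns a bit to every test node, in each copy, at each position $p\le T$. Using these bits as the outcomes of the tests determines all guards, availability terms and stamps. We call the resulting integers the \emph{times} of the script.

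A \emph{cell} consists of a copy, a test or value node, and a position $p\le T$. A node $\stampf(e,A)$ has no cells of its own and uses those of $e$. Each cell has a \emph{head} and a list of \emph{children} in the same copy.
\begin{itemize}
\item For a test, operation, resampling or scan, the head is the symbol that the semantics applies. The children are the cells it is applied to.
\item A read of $S$ at time $\tau$ has no children. Its head is the constant $S[\tau]$, except that in the second copy it is a different constant $S'[\tau]$ when $\tau>T$.
\end{itemize}
Unfolding a cell gives a ground term, or a ground atom for a test. We call this its \emph{term}. Only the heads of reads depend on the script. The \emph{distance} between two cells is the absolute difference of their positions.

A script is \emph{consistent} if test cells with equal terms have equal bits. It is \emph{separating} if the two \emph{output cells}, those of the root at position $T$, have different terms.

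\begin{lemma}
\label{lem:script}
A pipeline leaks at $T$ under some interpretation if and only if it has a consistent separating script for $T$.
\end{lemma}
\begin{proof}
Given a leak with inputs $I\approx_T I'$, record the actual outcomes of the tests in the two runs. Evaluate ground terms by sending $S[\tau]$ to $I(S,\tau)$ and $S'[\tau]$ to $I'(S,\tau)$. By induction on evaluation, the times of the script are the actual times, and each term evaluates to the actual value or outcome. For an unprimed read in the second copy this uses $I\approx_T I'$. So equal atoms have equal bits, and the different outputs have different terms.

Conversely, given such a script, interpret the operations as constructors of ground terms. Make an atom true exactly when it is the term of a test cell with bit $1$. Put $I(S,\tau)=S[\tau]$, and let $I'(S,\tau)$ be $S[\tau]$ for $\tau\le T$ and $S'[\tau]$ otherwise. By consistency and induction on evaluation, the two runs follow the script and compute its terms. Their outputs differ.
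\end{proof}

\begin{lemma}
\label{lem:origin}
Each time at position $p$ has a representation $o+d$, with an \emph{origin} $0\le o\le p$ and an \emph{offset} $|d|\le N$. The origin is $0$, or $p$, or that of a time from which it is computed.
\end{lemma}
\begin{proof}
Represent $t$ by $p+0$ and $c$ by $0+c$, and let $A+\delta$ add $\delta$ to the offset. Every other clause selects one of the times it consults, and we keep that representation. An offset is then a sum of numerals along a path in the pipeline graph.
\end{proof}

\subsection{Equal Terms at Distant Positions}

The \emph{length} of an edge from a cell to a child is their distance, which lies in $[0,N]$. A \emph{self-edge} joins two cells of the same scan node. It always ends at a position $q-1$ with $q$ a positive tick. Call a self-edge \emph{regular} if it also starts at such a position. Its length is then exactly the period of the scan. All other edges are \emph{irregular}.

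A self-edge that follows a self-edge is regular, and a path never returns to a node it has left. Hence
\begin{equation}
\label{eq:irregular}
\text{every path of cells has fewer than $2n$ irregular edges.}
\end{equation}

A cell is \emph{flat} if no scan cell is reachable from it, itself included. A cell at position $p$ is \emph{local} if it is flat or $p\le2D$. Paths from a flat cell have fewer than $n$ edges. So all descendants of a local cell lie at positions in $[p-2D,p]$.

\begin{lemma}[Drift]
\label{lem:drift}
In a rate-consistent pipeline, under any script, two cells with equal terms at distance greater than $2D$ are both local.
\end{lemma}
\begin{proof}
In a ground term, give the edge from a fold symbol to its first argument a \emph{weight} equal to that symbol's period. This is well defined by rate-consistency. Give all other edges weight $0$. The weight of a term is the largest total weight of a path from its root. It depends only on the term, and not on the cell that computes it.

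On a regular edge, weight equals length. On any other edge both lie in $[0,N]$. By~\eqref{eq:irregular}, the weight and length of a path of cells differ by at most $2nN\le D$.

A path from position $p$ has length at most $p$. From a cell that is not flat, some path has length exactly $p$: go to a scan cell and follow first children until the seed is reached at position $0$. The term of such a cell therefore has weight in $[p-D,p+D]$. The term of a flat cell has weight at most $nN\le D$.

Suppose cells at $p$ and $q$ have equal terms and the first is not local. Their common weight is at least $p-D>D$, so the second is not flat. The weight is thus within $D$ of both $p$ and $q$, and $|p-q|\le2D$.
\end{proof}

Without dates, a stronger conclusion holds for a different reason.

\begin{lemma}
\label{lem:datefree}
In a date-free pipeline, under any script:
\begin{enumerate}
\item every time at position $p$ lies in $[p-N,p+N]$;
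\item cells with equal terms are at distance at most $3N$;
\item the time of a read at position $p$ is determined by $p$ and the bits of lower-numbered tests at positions in $[p-D,p]$, and is computable from them in time polynomial in $N$ and $\log(p+2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The upper bound is in Lemma~\ref{lem:origin}. For the lower bound, the stamp of a scan is at least that of its input at the last tick. So every time other than $t$ is at least the time of some argument, at a position no later, shifted by $\delta$ in the case of $A+\delta$. The loss in position or offset is at most the sum of the absolute values of that node's numerals. Following such arguments ends at $t$, and the losses total at most $N$.

(2) Following last children from position $p$ uses no self-edge, and reaches a read at a position at least $p-N$. By (1), the latest time that occurs in the term lies in $[p-2N,p+N]$. Equal terms have the same latest time.

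(3) The stamp of a scan at $p$ is a maximum of stamps contributed at positions $q\le p$. By (1), a contribution from $q<p-2N$ is less than $p-N$, while the maximum is at least $p-N$. Such contributions can be omitted. Each node then consults only its arguments, at most $2N$ positions back, and the recursion stops at tests. It reaches back at most $2Nn\le D$ positions, and dynamic programming evaluates it.
\end{proof}

Since $3N\le2D$, the conclusion of Lemma~\ref{lem:drift} holds vacuously for date-free pipelines.

\subsection{A Finite Monitor}

Encode a script as a word of length $T+1$. Letter $p$ holds the bits at position $p$ and the number $r_p=\min(T-p,N)$. An automaton can check these numbers, since $r_T=0$ and $r_p=\min(r_{p+1}+1,N)$. Call an automaton \emph{small} if its states have $N^{O(1)}$ bits and its transitions and acceptance can be checked in time $N^{O(1)}$.

\begin{lemma}[Monitor]
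\label{lem:monitor}
For a rate-consistent or date-free pipeline there is a small deterministic automaton with the following property. After letter $p$ it holds the cells and bits at positions in $[p-5D,p]$, and knows which pairs of these cells at distance at most $2D$ have equal terms. It remains small if it also saves one local cell when that cell is created, and compares its term with that of every later local cell.
\end{lemma}
\begin{proof}
\emph{Shape.} The automaton stores $\min(p,5D)$ and the residue of $p$ modulo each period. These determine the children of each new cell, as positions relative to $p$, and whether the cell is local.

\emph{Times.} It keeps all times at positions in the window, together with $0$ and $p$, in the form given by Lemma~\ref{lem:origin}. Offsets are stored exactly. Origins are not stored. Instead, for each pair of kept times, it stores the difference of their origins truncated to $[-2N-1,2N+1]$. Offsets differ by at most $2N$, so this decides every comparison between kept times.

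When $p$ advances, its truncated difference from each old origin increases by one, up to $2N+1$. The new times and guards are then computed in node order. Each consults only the last $N+1$ positions, and each new time inherits the origin of a kept one. So the table of differences can be maintained.

A read at position $p$ has time $\tau\le p+N$. Hence $\tau>T$ if and only if $\tau>p+r_p$, and the automaton can record whether its head is primed. It can therefore compare the heads of any two kept cells.

\emph{Local cells.} If all descendants of two cells are kept, equality of their terms is decided in polynomial time by dynamic programming over pairs of descendants. A local cell has polynomially many descendants. To save it, the automaton copies them and keeps their read times in the table of differences for the rest of the run. This proves the last sentence of the lemma.

\emph{Nearby cells.} New cells are treated in node order. Let $a$ be new, at position $p$, and let $b$ be a treated cell at a position at least $p-2D$. Their terms are equal exactly when their heads are equal and corresponding children $a_i,b_i$ have equal terms. These children have been treated, and lie at positions at least $p-3D$. There are three cases.
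\begin{itemize}
\item If $a_i$ and $b_i$ are at distance at most $2D$, the answer is already recorded.
\item If they are farther apart and one is not local, their terms differ, by Lemma~\ref{lem:drift} or Lemma~\ref{lem:datefree}(2).
\item Otherwise both are local. Their descendants lie at positions at least $p-5D$, so they can be compared directly.
\end{itemize}
All stored objects and all these computations have polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, upper bounds and periodicity]
The monitor gives a small deterministic automaton $\mathcal S$ that accepts the encodings of separating scripts.

It also gives a small nondeterministic automaton $\mathcal I$ that accepts the encoding of a script exactly when the script is inconsistent. This automaton accepts if it sees two test cells at distance at most $2D$ with equal terms and opposite bits. It may also guess one local test cell, save it with its bit, and accept on finding a later local test cell with the same term and the opposite bit. By Lemma~\ref{lem:drift}, every inconsistency has one of these two forms.

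By Lemma~\ref{lem:script}, a leak at $T$ exists exactly when $L(\mathcal S)\setminus L(\mathcal I)$ contains a word of length $T+1$. Guess such a word letter by letter, storing the state of $\mathcal S$ and the set of reachable states of $\mathcal I$. This takes space $2^{N^{O(1)}}$. Nondeterministic space $s\ge\log$ is contained in deterministic space $O(s^2)$~\cite{savitch}, so freedom is decidable within a bound of the same form. The number $N$ is linear in the input length for unary numerals, and at most exponential for binary ones.

Finally, $L(\mathcal S)\setminus L(\mathcal I)$ is effectively regular, so its set of lengths is effectively ultimately periodic.
\end{proof}

\subsection{Short Certificates without Dates}

Clocks with different periods may align only after exponentially many epochs, so a leaking script can be too long to guess. We guess only polynomially many of its bits, and show that the rest can be filled in.

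Throughout this subsection the pipeline is date-free. A \emph{step} leads from a pair of non-read cells with equal heads to the pair of their $i$th children, for some $i$. A \emph{walk} is a sequence of steps. A \emph{clash} is a pair with different heads or at distance greater than $3N$. By Lemma~\ref{lem:datefree}(2), two cells have different terms if and only if some walk from them reaches a clash.

A step is \emph{regular} if both its edges are regular. By~\eqref{eq:irregular}, a walk has fewer than $4n$ other steps. If each run of regular steps is written as a binary count, a walk can be written and followed in time polynomial in $N$ and $\log(T+2)$.

\begin{lemma}
\label{lem:marked}
Let $K=(4n+1)(6N+2)$. For every script there is a set of at most $4n^2(6N+1)$ \emph{marked} pairs of cells with the following property. From any pair with different terms, some walk reaches a clash at most $K$ steps after its start or after a marked pair.
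\end{lemma}
\begin{proof}
Choose two scan nodes with the same fold symbol and period, a copy for each, and an integer $\delta$ with $|\delta|\le3N$. Their \emph{diagonal} consists of the pairs of their cells at positions $(q-1,q'-1)$, where $q,q'$ are positive ticks of the respective clocks and $q-q'=\delta$. A regular step leads from each member to the next lower one. On each diagonal, mark the lowest pair with different terms, if there is one.

We prove the property by induction on the sum of the two positions. Take a walk that stops at its first clash. If it has at most $K$ steps, we are done. Otherwise it contains $6N+2$ consecutive regular steps. They stay in two fixed scan nodes, and each changes the difference of positions by the difference of the periods. The pairs from which they start are not clashes, so these $6N+2$ differences of positions lie in $[-3N,3N]$. Two of them coincide, and so the periods are equal.

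The second of these pairs thus lies on a diagonal and has different terms. The marked pair of that diagonal is reachable from it, and has a smaller sum of positions than the original pair. Apply the induction hypothesis to the marked pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:datefree}]
\emph{Hardness.} Let $\beta$ be a propositional formula and $s=\asof(S,t)$. The pipeline
\[
\asof(S,\ \ite{\beta(P_1(s),\dots,P_k(s))}{t+1}{t})
\]
leaks under some interpretation exactly when $\beta$ is satisfiable.

\emph{The epoch.} By Lemma~\ref{lem:datefree}(2), the deterministic monitor sees every inconsistency. So a small deterministic automaton accepts the consistent separating scripts. If there is one, there is one with $T\le2^{N^{O(1)}}$.

\emph{The certificate.} Put $R=KN+D\ge3N$. Given $T$ and a set $Y\ni T$ of positions, let $X$ consist of the test cells, in either copy, whose node number $u$ and position $p\le T$ satisfy
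\[
\operatorname{dist}(p,Y)\le(n+1-u)R .
\]
Then $X$ contains all test cells within $R$ of $Y$. By the triangle inequality it also has this closure property:
\begin{itemize}
\item[$(*)$] if $a\in X$, then every test cell with a lower node number within distance $R$ of $a$ is in $X$.
\end{itemize}
A certificate gives $T$ and $Y$ in binary, and a bit for each cell of $X$. It also gives a walk to a clash from the output pair, and from each pair in $X$ with opposite bits. If a clash depends on the heads of two reads, all bits named in Lemma~\ref{lem:datefree}(3) for these reads must belong to $X$. Thus each walk reaches a clash under \emph{every} script that extends the given bits. A certificate can be checked in polynomial time.

\emph{A leak gives a short certificate.} Take a consistent separating script with $T\le2^{N^{O(1)}}$. Let $Y$ consist of $T$ and the positions of the cells in marked pairs. Then $Y$ and $X$ have polynomial size. Every pair that needs a walk has different terms, and we use the walk from Lemma~\ref{lem:marked}.

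A read in its final clash lies within distance $KN$ of $Y$, or is a descendant of a cell $a\in X$ within distance $KN$ of $a$. In the first case the bits it needs lie within $R$ of $Y$. In the second they lie within $R$ of $a$ and have lower node numbers, so $(*)$ applies. Either way they are in $X$.

\emph{A certificate gives a leak.} We extend its bits to a script, treating test nodes in increasing order. When we reach node $u$, the terms of all its cells are determined, because they depend only on bits of lower-numbered nodes. First give its cells in $X$ their certified bits. Then treat its other cells one at a time. Each copies the bit of a treated cell with the same term if there is one, and otherwise receives $0$.

Suppose the first inconsistency appears when a cell $a$ is treated, in conflict with an earlier cell $b$. Copying cannot create a first inconsistency, so $a\in X$. If $b$ has the same node, then $b\in X$ by the order of treatment. Otherwise $b$ has a lower node number, and lies within $3N$ of $a$ by Lemma~\ref{lem:datefree}(2). Then $b\in X$ by $(*)$. In both cases the certificate shows that $a$ and $b$ have different terms, a contradiction.

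The script is therefore consistent, and the walk from the output pair shows that it is separating. By Lemma~\ref{lem:script}, the existence of a leak is in NP.
\end{proof}

\section{Lower Bounds and the Undecidability Boundary}
\label{sec:boundary}

\begin{theorem}[Two periods]
\label{thm:undec}
Look-ahead-freedom on $\Full$ is $\Pi^0_1$-complete. For any fixed $1\le m<m'$, hardness holds for pipelines that fold one symbol at periods $m$ and $m'$, fold a second symbol at period $1$, and have no other scans.
\end{theorem}

This theorem and the lower bounds of Theorem~\ref{thm:rate} share one construction.

\subsection{Enforcing an Invariant}

Define
\[
\begin{aligned}
s_j&=\asof(S,t-j),\\
\tick_k&=\av(\resample_{((k,0),\{0\})}(s_0)),\\
\peak(A)&=\av(\scan_{(1,0)}(g,\stampf(s_0,A),\stampf(s_0,A))).
\end{aligned}
\]
At position $p$, the term $\tick_k$ denotes $k\lfloor p/k\rfloor$, and $\peak(A)$ denotes $\max_{q\le p}A(q)$. For guards $\Phi$ and $\Psi$ put
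\[
E(\Phi,\Psi)=\asof\big(S,\ \ite{\big(\peak(\ite{\Phi}{0}{1})\le0\big)\wedge\Psi}{t+1}{t}\big).
\]

\begin{lemma}
\label{lem:gadget}
Suppose that no read inside $\Phi$ or $\Psi$ ever has a time greater than its position. Then $E(\Phi,\Psi)$ is not free if and only if, for some interpretation with at least two values, some input and some $T$, the guard $\Phi$ holds at $0,\dots,T$ and $\Psi$ holds at $T$.
\end{lemma}
\begin{proof}
The outer guard holds at $T$ exactly under the stated condition on $\Phi$ and $\Psi$. It has the same truth value on inputs that agree up to $T$. If it is false, both runs return $I(S,T)$. If it is true, the output is $I(S,T+1)$, which can be changed provided there are two values.
\end{proof}

All guards constructed below satisfy the hypothesis of this lemma.

\subsection{Hardness for Rate-Consistent Pipelines}
\label{sec:tiling}

An instance of \emph{corridor tiling} consists of a finite set of tiles, horizontal and vertical compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$, tiles $d_0,d_1$, and a number $k\ge2$. It asks whether some rectangle with $2^k$ columns has a compatible tiling that starts with $d_0$ in its first row and ends with $d_1$ in its last row. The standard encoding of Turing machines, with one configuration per row~\cite{boas}, makes this EXPSPACE-hard for unary $k$ and 2EXPSPACE-hard for binary $k$.

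\begin{proof}[Proof of Theorem~\ref{thm:rate}, lower bounds]
We lay out the rectangle row by row. Each tile takes a block of $k$ positions, so a row takes $L=k2^k$ positions.

\emph{Counting columns.} Take unary predicates $B,C,O$, and write $B_j$ for $B(s_j)$, and likewise $C_j$ and $O_j$. Put
\[
\mathit{First}=(t\le\tick_k),\quad
\mathit{Last}=(\tick_k+(k-1)\le t),\quad
\mathit{New}=(1\le t)\wedge\mathit{First}\wedge C_1 .
\]
The first three conjuncts of $\Phi$ are
\[
\begin{aligned}
C_0&\leftrightarrow\big(B_0\wedge(\mathit{First}\vee C_1)\big),\\
B_0&\leftrightarrow\big((k\le t)\wedge(B_k\oplus(\mathit{First}\vee C_{k+1}))\big),\\
O_0&\leftrightarrow\big((1\le t)\wedge(O_1\oplus\mathit{New})\big).
\end{aligned}
\]
Suppose they hold on an initial segment of positions. Then $C$ says that all $B$-bits so far in the current block are $1$. The $B$-bits of block $j$ spell $j\bmod2^k$, least significant bit first. The guard $\mathit{New}$ holds at the positive multiples of $L$, and $O$ holds on the odd rows.

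\emph{Naming rows and columns.} Put
\[
\begin{aligned}
A_1&=\peak(\ite{\mathit{New}\wedge O_0}{t}{0}),\\
A_0&=\peak(\ite{\mathit{New}\wedge\neg O_0}{t}{0}),\\
\mathit{row}&=\asof(S,\max(A_0,A_1)),\\
\mathit{prev}&=\asof(S,\min(A_0,A_1)),\\
\mathit{col}&=\window_k(\asof(S,\ite{B_0}{0}{-1})),\\
\mathit{left}&=\window_k(\asof(S,\ite{B_k}{0}{-1})).
\end{aligned}
\]
In row $r$ the value of $\mathit{row}$ is $I(S,rL)$. If $r\ge1$, the value of $\mathit{prev}$ is $I(S,(r-1)L)$. At the last position of a block in column $i$, the value of $\mathit{col}$ is an element $c_i$ that does not depend on the row. If $i\ge1$, the value of $\mathit{left}$ there is $c_{i-1}$.

\emph{Checking tiles.} Take a binary predicate $Q_d$ for each tile $d$. The remaining conjuncts of $\Phi$ require the following whenever $\mathit{Last}$ holds:
\begin{itemize}
\item exactly one tile $d$ satisfies $Q_d(\mathit{row},\mathit{col})$, and it is $d_0$ if $t\le k-1$;
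\item if $(k\le t)\wedge\neg C_k$, then $Q_d(\mathit{row},\mathit{left})\wedge Q_{d'}(\mathit{row},\mathit{col})$ for some $(d,d')\in\mathit{Hor}$;
\item if $1\le\max(A_0,A_1)$, then $Q_d(\mathit{prev},\mathit{col})\wedge Q_{d'}(\mathit{row},\mathit{col})$ for some $(d,d')\in\mathit{Ver}$.
\end{itemize}
The premises of the last two items say that the column, respectively the row, is not the first. Let $\Psi=\mathit{Last}\wedge C_0\wedge Q_{d_1}(\mathit{row},\mathit{col})$.

Suppose $\Phi$ holds through $T$ and $\Psi$ holds at $T$. Then $T$ ends a row. Placing at $(r,i)$ the unique tile $d$ with $Q_d(I(S,rL),c_i)$ gives a solution.

Conversely, given a solution, use ground terms with $I(S,\tau)=S[\tau]$, and define $B,C,O$ as described above. The pairs $(S[rL],c_i)$ are distinct, so the relations $Q_d$ can be read off the solution. Then $\Phi$ holds through the end of the last row, where $\Psi$ holds.

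By Lemma~\ref{lem:gadget}, $E(\Phi,\Psi)$ is free exactly when there is no solution. All its scans have period $1$. Its length is polynomial in that of the instance, for either notation of $k$. Both space classes are closed under complement.
\end{proof}

\subsection{Folding One Symbol at Two Periods}

Two scans with the same symbol can build the same tower of terms at different speeds. We use the slower as the front of a queue and the faster as its rear.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Scripts are finite and can be checked effectively, so Lemma~\ref{lem:script} places freedom in $\Pi^0_1$. For hardness, let $M$ be a Turing machine on an initially blank two-way tape that moves at every step.

\emph{A queue machine.} We simulate $M$ by a finite control with a queue. The queue holds a segment of tape, with a mark for the head, and one end marker $\$$. Initially it holds a marked blank, $m$ further blanks, and $\$$. Call this word $w_0\cdots w_{\ell-1}$, where $\ell=m+2$. On removing a tape symbol, the control appends one tape symbol. On removing $\$$, it appends a blank and $\$$.

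One sweep through the queue simulates one step of $M$. The control knows the state and the scanned symbol from the preceding sweep. It rewrites the scanned symbol and, for a right move, advances the mark. For a left move it shifts the contents one cell to the right and leaves the mark in place. There is always room: after $j$ sweeps the mark and all non-blank symbols lie in the first $j+1$ of at least $j+2$ cells. If $M$ halts, the control enters an absorbing state $q_h$.

Add a padding symbol, which the control discards without changing state. A \emph{round} removes and processes $m$ symbols, and then appends their output padded to length $m'$. The queue always has at least $m$ symbols and exactly one $\$$ between rounds. So the output has length at most $m+1\le m'$, as required.

Let $\sigma_0\sigma_1\cdots$ list all symbols ever in the queue, starting with $w$, and let $q_i$ be the state after $i$ rounds. For a finite function $\Delta$ computable from $M$,
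\begin{equation}
\label{eq:queue}
(q_{i+1},\ \sigma_{\ell+m'i}\cdots\sigma_{\ell+m'i+m'-1})=\Delta(q_i,\ \sigma_{mi}\cdots\sigma_{mi+m-1}).
\end{equation}
The machine $M$ halts if and only if $q_i=q_h$ for some $i$.

\emph{The pipeline.} Put $a=\asof(S,0)$ and $F(e)=f(e,a)$, and let $u_j$ be the value of $F^{j+1}(a)$. Put
\[
x=\scan_{(m,0)}(f,a,a),\qquad y=\scan_{(m',0)}(f,a,a),\qquad Z=(t\le\tick_{mm'}).
\]
The guard $Z$ holds at the positions $mm'i$. There $x$ has value $u_{m'i}$ and $y$ has value $u_{mi}$.

Take unary predicates $P_q$ for states and $Q_\gamma$ for queue symbols. Let $\Phi$ be the conjunction of $P_{q_0}(F(a))$, the tests $Q_{w_j}(F^{j+1}(a))$ for $j<\ell$, and, for each entry $\Delta(q,\gamma_0\cdots\gamma_{m-1})=(q',\gamma'_0\cdots\gamma'_{m'-1})$, the implication
\[
Z\wedge P_q(y)\wedge\bigwedge_{j<m}Q_{\gamma_j}(F^j(y))
\ \longrightarrow\
P_{q'}(F^m(y))\wedge\bigwedge_{j<m'}Q_{\gamma'_j}(F^{\ell+j}(x)).
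\]
Let $\Psi=Z\wedge\bigwedge_{q\ne q_h}\neg P_q(y)$.

\emph{Correctness.} Suppose that, in some interpretation, $\Phi$ holds through $T$ and $\Psi$ holds at $T$. Then $T=mm'i^*$ for some $i^*$. We claim that for each $i\le i^*$, the atom $P_{q_i}(u_{mi})$ holds, and $Q_{\sigma_j}(u_j)$ holds for all $j<\ell+m'i$. For $i=0$ these are conjuncts of $\Phi$. Since $mi+m\le\ell+m'i$, the claim for $i$ supplies the premise of the implication for~\eqref{eq:queue} at position $mm'i$. Its conclusion gives the claim for $i+1$. Now $\Psi$ forces $q_{i^*}=q_h$, so $M$ halts.

Conversely, suppose $q_i=q_h$. Over ground terms the $u_j$ are distinct. Let $Q_\gamma$ hold exactly on the $u_j$ with $\sigma_j=\gamma$, and $P_q$ exactly on the $u_{mj}$ with $q_j=q$. Then $\Phi$ holds everywhere and $\Psi$ holds at $mm'i$.

By Lemma~\ref{lem:gadget}, $E(\Phi,\Psi)$ is free if and only if $M$ does not halt.
\end{proof}

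\subsection{Operations That Return Times}

Theorem~\ref{thm:rate} also needs values to influence times only through tests.

\begin{proposition}
\label{prop:timeops}
Extend $\Full$ with availability terms $h(e)$, where $h$ is an opaque function from values to integers. Theorem~\ref{thm:sound} remains true if $h(e)$ is given $\lambda=+\infty$ and $\eps=\varphi_e$. Exact freedom becomes undecidable, even for rate-consistent pipelines.
\end{proposition}
\begin{proof}
Read $\approx_{+\infty}$ as equality. In Lemma~\ref{lem:fundamental}, the new case of (1) is trivial, and the new case of (2) is the same as for a test.

For undecidability, modify the preceding proof with $m=1$ and $m'=2$. For $i=1,2$, add to $\Phi$ the conjuncts
\[
t\le i-1\ \to\ h_i(s_0)=0,\qquad i\le t\ \to\ h_i(s_0)=h_i(s_i)-1 .
\]
They force $h_i(s_0)$ to denote $-\lfloor p/i\rfloor$ at position $p$, and can be satisfied whenever the entries of $S$ are distinct. Replace $F^j(x)$ by $\asof(S,\min(0,h_1(s_0))-j)$, replace $F^j(y)$ by the same term with $h_2$, and replace $F^{j+1}(a)$ by $\asof(S,-j)$. The argument now applies with $u_j=I(S,-j)$. The only remaining scan has period $1$.
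\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Combining the checks.}
The linear-time check can be run first. Acceptance is always conclusive, and so is rejection of a plain pipeline. Other rejected pipelines can be passed to Theorem~\ref{thm:datefree} or Theorem~\ref{thm:rate}. If neither applies, give a fold symbol a different name at each of its periods. The result is rate-consistent, and its freedom implies that of the original, because the new names may be interpreted alike. This last step is only a sufficient test.

\paragraph{Warm-up periods.}
Definition~\ref{def:laf} counts leaks at every epoch, and the witness in Theorem~\ref{thm:complete} occurs at epoch $0$. A backtest may discard its first decisions. For rate-consistent pipelines, the computable set of leaking epochs also decides freedom after any given warm-up, and whether some warm-up suffices.

\paragraph{Limitations.}
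Exactness is relative to opaque operations and tests. We do not use algebraic identities, or implications between numerical thresholds, and equality of data values has no special meaning. Certificates of freedom remain valid for concrete operations, but a reported leak may need a different interpretation. The exact procedures assume periodic clocks, and so do not cover irregular trading calendars. We have not determined the complexity of date-free pipelines with binary numerals. The results are theoretical, and we report no implementation.

\section{Conclusion}

For periodic pipelines with opaque operations, conditional availability does not by itself prevent an exact decision of look-ahead-freedom. A linear-time check is sound in its presence and complete in its absence. Undecidability in $\Full$ needs conditionals, absolute dates, and one symbol folded at two periods, all together. Forbidding any one of the three gives a decidable problem, which with unary numerals is respectively solvable in linear time, coNP-complete, or EXPSPACE-complete.

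\end{document}
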